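\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{cor}{\textbf{Corollary}}
\newtheorem{clm}{\textbf{Claim}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{question}{\textbf{Question}}

\renewcommand{\Pr}[1]{\operatorname{\mathbf{Pr}}\left[#1\right]}
\newcommand{\Ex}[1]{\operatorname{\mathbf{E}}\left[#1\right]}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\epsilon}

\title{Capacity, Volume Growth, and the Limits of Two Choices in Cache Networks with Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the strategy of Jafari Siavoshani, Pourmiri and Shariatpanahi in which a request compares two random replicas within distance $r$ of its origin. They obtained maximum load $\Theta(\log\log n)$ for one batch of requests on an $n$-node torus, argued that topology matters through the sizes of the radius-$r$ balls, and conjectured the same performance when the servers are queues. We determine how far this extends. We assume Poisson arrivals, exponential service, caches and balls of polynomial size, and $\Omega(\log^2 n)$ expected replicas of each file in each ball.

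For every fixed arrival rate $\lambda\le1/2$ we construct two families of planar networks of maximum degree four, in which all radius-$r$ balls have $\Theta(r^2)$ nodes and the static load is $O(\log\log n)$. On the first, the queues are unstable. On the second, they are stable with a constant fraction of capacity to spare, but the longest queue is $\Theta(\log n)$, as if there were no choice. Conversely, if the balls have comparable sizes and the spare capacity is a positive constant at least ten times the exponential growth rate of the network, then the longest queue is $\log_2\log n+O(1)$. The second family shows that this condition is tight up to a factor depending only on $\lambda$. We deduce that, under the above assumptions, the conjecture holds on the torus, and on the grid with $r=o(\sqrt n)$, at every fixed $\lambda<1$.
\end{abstract}

\centerline{\textbf{Keywords}}
Cache Networks, Power of Two Choices, Supermarket Model, Stability, Volume Growth, Lower Bounds.

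\section{Introduction}
\subsection{Problem Motivation}
A request in a cache network can be served only by a server that holds the file, and that server should be nearby. Jafari Siavoshani, Pourmiri and Shariatpanahi \cite{JPS} showed that the power of two choices can survive both restrictions. Their \emph{proximity-aware two choices strategy} samples two replicas within distance $r$ of the request and uses the less loaded one. Take a torus with $n$ servers, $n$ equally popular files and caches of size $n^\alpha$, and let $r=n^\beta$. They proved that $n$ requests produce maximum load $\Theta(\log\log n)$ when
\begin{equation}\label{eq:regime}
0<\alpha,\beta<1/2,\qquad \alpha+2\beta\ge 1+2\log\log n/\log n .
\end{equation}

Two extensions are proposed in \cite[Section VI]{JPS}. The first is to networks in which all balls of radius $r$ have the same order of size. The second is a conjecture that the strategy performs equally well when requests arrive in continuous time and wait in queues. This paper asks how far these extensions can go.

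The difficulty is that a constant factor has different effects in the two models. If ball sizes vary, some servers are sampled a constant factor more often than others. In a single batch this adds only $O(1)$ to the load bound. In a queueing system such a server may be offered more work than it can do, and the excess has to be pushed to its neighbors, then to theirs, and so on. Under heavy load this happens even near the sides of a square grid. We show that the outcome depends on the shape of the network, also at distances far beyond $r$.

\subsection{Problem Setting and Our Contributions}
Each of $n$ servers caches $M$ files drawn from the popularity distribution and works at rate one. Requests arrive at every node at rate $\lambda$. The \emph{maximum load} $L$ is the length of the longest queue in equilibrium. All results are under Assumption~\ref{ass}: the radius-$r$ balls have comparable sizes, balls and caches are polynomially large, the library is at most polynomially large, and each file has $\Omega(\log^2n)$ expected replicas in each ball. This includes the regime \eqref{eq:regime}, and the popularity profile need not be uniform. Under this assumption the static maximum load is always at most $\log_2\log n+O(1)$ (Theorem~\ref{thm:static}).

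With queues, the stability threshold is asymptotically a number $\lambda^*\le1$ that depends only on the graph and on $r$. We call it the \emph{capacity}. If $\lambda\le(1-\eps)\lambda^*$ for a constant $\eps>0$, then $L=O(\log n)$ (Theorem~\ref{thm:cap}). Our first construction shows that $\lambda^*$ can be an arbitrarily small constant, even on planar networks whose balls grow quadratically at all scales (Theorem~\ref{thm:glued}).

Our main results describe what happens below capacity. Say that a network has growth rate at most $\theta$ if its balls of radius $sr$ are $O(e^{\theta s})$ times as large as its balls of radius $r$.
\begin{itemize}
\item For all fixed $0<\lambda\le1/2$ and $0<\theta\le1$ there are planar networks of maximum degree four and growth rate at most $\theta$, with spare capacity $\eps=\lambda\theta/2000$, on which $L=\Theta(\log n)$ (Theorem~\ref{thm:tree}). This is the order of the longest of $n$ independent queues with no balancing at all.
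\item On every network of growth rate at most $\theta$, spare capacity $\eps\ge10\theta$ gives $L=\log_2\log n+O(1)$ (Theorem~\ref{thm:main}). In particular, any fixed $\eps>0$ suffices under polynomial growth.
\end{itemize}
Finally, the square grid has capacity $1-o(1)$ when $r\to\infty$ and $r=o(\sqrt n)$ (Theorem~\ref{thm:grid}). So in the regime \eqref{eq:regime}, with exponential service, the conjecture is true on the grid and the torus for every fixed $\lambda<1$. It is false on the wider class of networks proposed in \cite{JPS}, even if stability is assumed.

\subsection{Related Work}
Earlier results fall into three groups.

\emph{Static allocation.} The $\log\log n$ bound for two choices is due to Azar et al.\ \cite{ABKU}. Kenthapadi and Panigrahy \cite{KP} extended it to the edges of sufficiently dense almost regular graphs, and the analysis in \cite{JPS} rests on their theorem. Coded and planar variants appear in \cite{Coded,Spatial}. Wieder \cite{Wieder} showed that a constant sampling bias matters once there are many more balls than bins.

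\emph{Stability.} The criterion that no set of servers be overloaded by the requests confined to it goes back to Foss and Chernova \cite{FC}; see also \cite{Bramson}. Theorem~\ref{thm:cap} is this criterion combined with an estimate for the random placement. Cruise, Jonckheere and Shneer \cite{CJS} observed that adding edges to a compatibility graph can shrink the stability region.

\emph{Queue lengths.} For unrestricted sampling, the doubly exponential tail was found in \cite{VDK,Mitz}, and Luczak and McDiarmid \cite{LM} proved that the longest queue is $\log_2\log n+O(1)$. Mean-field limits are known on graphs \cite{BMW} and for well-connected systems with finitely many server types \cite{ZMW}. Fernley and Gerencs\'er \cite{FG} study the longest queue at small arrival rates on a regular hypergraph that is randomly rewired over time.

Closest to our model is the work of Rutten and Mukherjee \cite{RM}. They prove an equilibrium mean-field limit for spatial compatibility graphs in which all servers are sampled at asymptotically the same rate. Their result concerns the fraction of queues of each length. We bound the longest queue, and we allow sampling rates so uneven that a single random choice would be unstable. Our proofs borrow the pathwise coupling of \cite{LM}, the self-consistent birth--death chains behind \cite{VDK,Mitz}, and the layered recursion of \cite{ABKU}.

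Section~\ref{sec:model} defines the model. Section~\ref{sec:cap} treats capacity, and Section~\ref{sec:load} treats the maximum load below capacity. Section~\ref{sec:end} concludes. The appendices contain tail bounds and the computation for the grid.

\section{Notation and Problem Setting}\label{sec:model}
\subsection{Notation}
We consider families of graphs $G=(V,E)$ with $n=|V|\to\infty$. Graph distance is $d(u,v)$, and $B_s(u)$ is the ball of radius $s$ around $u$. For the radius $r$ used by the strategy we write $B(u)=B_r(u)$ and $N=\min_u|B(u)|$. An event holds with high probability (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. A quantity is \emph{negligible} if it is $n^{-\omega(1)}$. Logarithms without a base are natural. Implied constants may depend on all parameters that are declared fixed.

\subsection{Problem Setting}
The library has $K$ files with popularities $p_1,\dots,p_K$. As in \cite{JPS}, each server $v$ independently draws $M$ files from this distribution, with replacement. Its cache $C_v$ therefore contains file $j$ with probability $q_j=1-(1-p_j)^M$. Let
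\[
R(x,j)=\{v\in B(x): j\in C_v\},\qquad F(x,j)=|R(x,j)|.
\]

\begin{assumption}\label{ass}
For fixed $a\ge1$ and $0<c\le1$, every node $x$ and every file $j$ satisfy
\[
|B(x)|\le aN,\qquad N\ge n^c,\qquad M\ge n^c,\qquad K\le n^{1/c},\qquad Nq_j\ge c\log^2n .
\]
\end{assumption}
This assumption is in force in every statement about the strategy. It holds in the regime \eqref{eq:regime} whenever all radius-$r$ balls have $\Theta(r^2)$ nodes.

\begin{definition}[Two Choices Strategy with Queues]
Fix $0<\lambda\le1$. Requests for file $j$ arrive at node $x$ as independent Poisson processes of rate $\lambda p_j$. A request samples two distinct members of $R(x,j)$ uniformly and joins the shorter queue, with ties decided by a fair coin. Service times are independent and exponential with mean one. We write $Q_v$ for the number of requests at $v$, and $L=\max_vQ_v$ in equilibrium.
\end{definition}

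Every request travels at most $r$ hops. The event that some $F(x,j)<2$ has negligible probability by Lemma~\ref{lem:place}, so the rule used in that case is immaterial. Statements about $L$ refer to the randomness of both the placement and the equilibrium state.

Given the placement, the pair $\{u,v\}$ is sampled at rate $2w_{uv}$, where $w_{vv}=0$ and
\[
w_{uv}=\lambda\sum_{x,j}p_j\,\frac{\one{u,v\in R(x,j)}}{F(x,j)(F(x,j)-1)}\qquad(u\ne v).
\]
Thus requests join $v$ at rate $g_v(Q_v,Q)$, where
\[
g_v(k,z)=\sum_u w_{uv}\big(\one{z_u\ge k}+\one{z_u\ge k+1}\big).
\]
For fixed $k$ this function is nondecreasing in the vector $z$. We compare $w$ with the deterministic symmetric kernel
\[
W_{uv}=\sum_x\frac{\one{u,v\in B(x)}}{|B(x)|^2}.
\]
Since $\sum_uW_{uv}=\sum_{x\in B(v)}1/|B(x)|$, we have
\begin{equation}\label{eq:W}
1/a\le\sum_uW_{uv}\le a,\qquad W_{uv}\le a/N,\qquad W_{uv}=0\ \text{ if }d(u,v)>2r .
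\end{equation}

\begin{definition}[Capacity and Growth Rate]
For $S\subseteq V$ let
\[
W(S)=\sum_{u,v\in S}W_{uv}=\sum_x\left(\frac{|B(x)\cap S|}{|B(x)|}\right)^2 .
\]
\begin{itemize}
\item The \emph{capacity} is $\lambda^*=\min_{S\ne\emptyset}|S|/W(S)$. The system has \emph{spare capacity} $\eps$ if $\lambda\le(1-\eps)\lambda^*$.
\item The family has \emph{growth rate at most} $\theta$ if $|B_{sr}(u)|=O(e^{\theta s}N)$, uniformly over nodes $u$ and integers $s\ge1$.
\end{itemize}
\end{definition}
By \eqref{eq:W} and $W(V)=n$, we have $1/a\le\lambda^*\le1$. In particular, the torus has capacity one.

\section{Capacity of the Two Choices Strategy}\label{sec:cap}
We first show that the caches and the popularities average out.

\begin{lemma}\label{lem:place}
Let $v\in V$, and let $\phi:V\to[0,1]$ not depend on the placement. Except with negligible probability, all $F(x,j)\ge2$, all entries of $w$ are at most $n^{-c/3}$, and
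\[
\sum_uw_{uv}\phi(u)=\lambda\sum_uW_{uv}\phi(u)+o(1).
\]
The estimates are uniform in $v$ and $\phi$.
\end{lemma}

\begin{proof}
Let $\bar\phi(x)$ be the average of $\phi$ over $B(x)$, and let $\Phi(x,j)=\sum_{u\in R(x,j)}\phi(u)$. Put $\mu=q_j|B(x)|\ge c\log^2n$. The variables $F(x,j)$ and $\Phi(x,j)$ are sums of independent terms in $[0,1]$, with means $\mu$ and $\mu\bar\phi(x)$. By \eqref{eq:bern}, except with negligible probability both are within $\mu(\log n)^{-1/4}$ of their means for all $x$ and $j$. Then
\[
\sum_uw_{uv}\phi(u)=\lambda\sum_{j\in C_v}p_j\sum_{x\in B(v)}\frac{\Phi(x,j)-\phi(v)}{F(x,j)(F(x,j)-1)}
=\lambda U_v\Big(\sum_uW_{uv}\phi(u)+o(1)\Big)
\]
and $w_{uv}\le2aU_{uv}$ for $u\ne v$, where
\[
U_v=\sum_{j\in C_v}\frac{p_j}{q_j},\qquad U_{uv}=\sum_{j\in C_u\cap C_v}\frac{p_j}{Nq_j^2}.
\]

Call $j$ popular if $Mp_j\ge\log^2n$, and let $P$ be the total popularity of the other files. For popular $j$ the number $1-q_j$ is negligible, so we may assume that all servers cache all popular files. These files contribute $1-P+o(1)$ to $U_v$ and $O(1/N)$ to $U_{uv}$.

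The other files contribute $P$ and $P/N$ in expectation. Since $q_j\ge\frac12\min(1,Mp_j)$, each of their terms in either sum is $O(\log^2n/M)$. Both contributions are functions of at most $2M$ independent draws. By \eqref{eq:mcd} they are within $O(\log^3n/\sqrt M)$ of their means, except with negligible probability. Hence $U_v=1+o(1)$, and $U_{uv}=o(n^{-c/3})$ for all pairs.
\end{proof}

Each proof below applies Lemma~\ref{lem:place} to polynomially many pairs $(v,\phi)$, none of which depends on the placement. We fix a placement for which all these applications hold. With $\phi=1$ we get
\begin{equation}\label{eq:rows}
\lambda/A\le\sum_uw_{uv}\le A\quad\text{for all }v,\qquad\text{where }A=2a .
\end{equation}

A \emph{splitting} is an array $f_{uv}\in[0,1]$ with $f_{uv}+f_{vu}=1$. It describes a fixed rule that sends the share $f_{uv}$ of the pair $\{u,v\}$ to $v$. Its \emph{load} at $v$ is $2\lambda\sum_uW_{uv}f_{uv}$. The next lemma is the fractional form of Hakimi's orientation theorem \cite{Hakimi}.

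\begin{lemma}\label{lem:split}
The system has spare capacity $\eps$ if and only if some splitting has load at most $1-\eps$ at every server.
\end{lemma}

\begin{proof}
Give each pair $\{u,v\}$ a supply $2\lambda W_{uv}$, and each singleton $\{v\}$ a supply $\lambda W_{vv}$, to be shipped to its members. Let each server accept at most $1-\eps$. The total supply inside a set $S$ is $\lambda W(S)$. By the max-flow min-cut theorem, everything can be shipped exactly when $\lambda W(S)\le(1-\eps)|S|$ for all $S$.
\end{proof}

\begin{thm}\label{thm:cap}
Fix $0<\eps<1$. The following hold w.h.p.\ over the placement.
\begin{itemize}
\item[(a)] If $\lambda\ge(1+\eps)\lambda^*$, the number of requests in the system tends to infinity almost surely.
\item[(b)] If $\lambda\le(1-\eps)\lambda^*$, the process is positive recurrent and $\Pr{L\ge k}\le(4n/\eps)(1+\eps/4)^{-k}$ for all $k$. In particular, $L=O(\log n)$ w.h.p.
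\end{itemize}
\end{thm}

\begin{proof}
(a) Let $S$ attain $\lambda^*$, and apply Lemma~\ref{lem:place} to the indicator of $S$. Requests with both candidates in $S$ arrive at rate $\sum_{u,v\in S}w_{uv}\ge(1+\eps-o(1))|S|$. The servers in $S$ work at total rate at most $|S|$.

(b) Take $f$ from Lemma~\ref{lem:split}. Applying Lemma~\ref{lem:place} to $\phi(u)=f_{uv}$ gives $2\sum_uw_{uv}f_{uv}\le1-\eps/2$ for every $v$. Put $\xi=1+\eps/4$ and $\Psi=\sum_v\xi^{Q_v}$. Since $\xi^{\min(Q_u,Q_v)}\le f_{uv}\xi^{Q_v}+f_{vu}\xi^{Q_u}$, the drift of $\Psi$ is at most
\[
(\xi-1)\big[(1-\eps/2)\Psi-\xi^{-1}(\Psi-n)\big]\le(\xi-1)(n-\eps\Psi/4).
\]
The chain has bounded rates, and it is irreducible by \eqref{eq:rows}. The Foster--Lyapunov criterion \cite{MT} gives positive recurrence and $\Ex{\Psi}\le4n/\eps$ in equilibrium. Markov's inequality finishes the proof.
\end{proof}

Our first construction shows that quadratic growth does not prevent a severe loss of capacity.

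\begin{thm}\label{thm:glued}
Fix $0<\lambda<1$ and an integer $k\ge(128/\lambda)^2$. Take $k$ disjoint $m\times m$ grids, mark one corner of each, and join the marked corners in a path by $k-1$ edges. This network is planar, has maximum degree four, and satisfies $|B_s(u)|=\Theta(s^2)$ for all $u$ and $1\le s\le m$. For any $r<m$ and caches satisfying Assumption~\ref{ass}, the strategy is w.h.p.\ unstable at arrival rate $\lambda$.
\end{thm}

\begin{proof}
A ball of radius $s\le m$ has $\Omega(s^2)$ nodes in the grid of its center and $O(s^2)$ nodes in each of the $k$ grids. Planarity and the degree bound are clear. Note that Assumption~\ref{ass} forces $r\to\infty$.

Let $|x|$ be the distance from $x$ to the marked corner of its own grid. Put $s=\lfloor r/\sqrt k\rfloor$ and $S=\{v:|v|\le s\}$, so that $|S|=(\frac12+o(1))r^2$. Consider the origins $x$ with $r-2s\le|x|\le r-s-k$. There are at least
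\[
k(s-k)(r-2s)\ge(\tfrac12-o(1))\sqrt k\,r^2
\]
of them, and each has $S\subseteq B(x)$. Outside the grid of $x$, the ball $B(x)$ contains only nodes with $|v|\le2s$. Hence
\[
|B(x)|\le(2r^2+2r+1)+k(2s+1)(s+1)=(4+o(1))r^2 .
\]
Each such origin contributes at least $1/64-o(1)$ to $W(S)$. Therefore $\lambda^*\le(64+o(1))/\sqrt k\le(\frac12+o(1))\lambda$, and Theorem~\ref{thm:cap}(a) applies.
\end{proof}

A single grid is also sampled unevenly. At distance $r$ from a side, the row sums of $W$ exceed one by a constant. The second choice turns out to compensate for this completely.

\begin{thm}\label{thm:grid}
If $r\to\infty$ and $r=o(m)$, the $m\times m$ grid has capacity $\lambda^*=1-o(1)$.
\end{thm}

The proof is in Appendix~\ref{app:grid}. Thus, for $r=o(m)$, the instability in Theorem~\ref{thm:glued} is caused entirely by the $k-1$ added edges.

\section{Maximum Load Below Capacity}\label{sec:load}
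Theorem~\ref{thm:cap} leaves a gap between $O(\log n)$ and the conjectured $\Theta(\log\log n)$.

\begin{question}
Does a constant amount of spare capacity guarantee the power of two choices?
\end{question}

The answer depends on how the spare capacity compares with the growth rate. The next two theorems are our main results.

\begin{thm}\label{thm:tree}
Fix $0<\lambda\le1/2$, $0<\theta\le1$ and $0<\beta<1/2$. There is an infinite family of connected planar networks of maximum degree four, with $r=\Theta(n^\beta)$, such that
\begin{itemize}
\item[(a)] $|B_r(u)|=\Theta(r^2)$ for every $u$, and the growth rate is at most $\theta$;
\item[(b)] the system has spare capacity $\eps=\lambda\theta/2000$;
\item[(c)] for any caches satisfying Assumption~\ref{ass}, $L=\Theta(\log n)$ w.h.p.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:main}
Fix $\lambda>0$ and $0<\eps<1$. If the system has spare capacity $\eps$ and the growth rate is at most $\eps/10$, then $L=\log_2\log n+O(1)$ w.h.p.
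\end{thm}

Grids and tori have growth rate at most $\theta$ for every $\theta>0$. Combining Theorems~\ref{thm:grid} and~\ref{thm:main} therefore gives the following.

\begin{cor}
Under Assumption~\ref{ass}, consider the torus, or the grid with $r=o(\sqrt n)$. For every fixed $0<\lambda<1$ we have $L=\log_2\log n+O(1)$ w.h.p. This applies in particular to the regime \eqref{eq:regime}.
\end{cor}

Both theorems are proved by comparing the equilibrium with independent birth--death chains. The next two lemmas assume a fixed spare capacity $\eps>0$.

\begin{lemma}\label{lem:mix}
Let $H=O(\log n)$. There is $T=n^{O(1)}$ such that, from any state with all queues at most $H$, the law of $Q(T)$ is within $1/n$ of equilibrium in total variation.
\end{lemma}

\begin{proof}
Run $Q$ together with a stationary copy $Q'$. Use the same arrivals, the same ordered candidate pairs with ties going to the first candidate, and the same rate-one service clock at each server. For every fixed sequence of such events, $D(t)=\|Q(t)-Q'(t)\|_1$ is nonincreasing \cite[Lemma 2.3]{LM}. By Theorem~\ref{thm:cap}(b), $\Ex{D(0)}=O(n\log n)$, and there is an integer $J=O(\log n)$ with $\Pr{L\ge J}\le1/(2n)$.

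Cut $[0,T]$ into intervals of length $J$. Suppose that an interval starts with $D>0$ and $\max_uQ'_u<J$, and pick $v$ with $Q_v\ne Q'_v$. With probability at least $\pi=\frac12e^{-2AJ}$, no request samples $v$ during the interval and its clock rings at least $J$ times. Then one ring finds exactly one of the two copies of the queue empty, so $D$ drops by one. Summing over the intervals gives
\[
\Ex{D(0)}\ge\frac TJ\,\pi\Big(\Pr{D(T)>0}-\frac1{2n}\Big).
\]
Since $\pi=n^{-O(1)}$, a polynomially large multiple $T$ of $J$ has $\Pr{D(T)>0}\le1/n$.
\end{proof}

\begin{definition}[Profile]
A \emph{profile} of height $H=O(\log n)$ consists of birth rates $0\le b_k(v)=O(1)$ for $v\in V$ and $0\le k<H$, with $b_H(v)=0$. Let $Z=(Z_v)$ have independent coordinates, where $Z_v$ has the stationary law of the chain on $\{0,\dots,H\}$ with these birth rates and death rate one. That is,
\begin{equation}\label{eq:db}
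\Pr{Z_v=k+1}=b_k(v)\Pr{Z_v=k}.
\end{equation}
We write $\tau_k(v)=\Pr{Z_v\ge k}$ and $\bar g_k(v)=\sum_uw_{uv}(\tau_k(u)+\tau_{k+1}(u))$.
\end{definition}
By \eqref{eq:db}, the tails $\tau_k(v)$ are continuous and nondecreasing functions of the birth rates.

\begin{lemma}\label{lem:comp}
Let $\zeta=n^{-c/9}$, and let $Q$ be in equilibrium.
\begin{itemize}
\item[(a)] Suppose that $b_k(v)\ge\bar g_k(v)+\zeta$ for all $v$ and $k<H$, and that $\max_v\tau_H(v)$ is negligible. Then there is a coupling with $Q\le Z$ w.h.p.
\item[(b)] Suppose that $b_k(v)\le\max(\bar g_k(v)-\zeta,0)$ for all $v$ and $k<H$. Then there is a coupling with $Q\ge Z$ w.h.p.
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $k$ and $v$, the variable $g_v(k,Z)$ is a sum of independent terms and has mean $\bar g_k(v)$. Also $\sum_u(2w_{uv})^2\le4An^{-c/3}$. By \eqref{eq:mcd}, except with negligible probability $|g_v(k,Z)-\bar g_k(v)|\le\zeta$ for all $k$ and $v$.

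For (a), call a state $z$ bad if $g_v(z_v,z)>b_{z_v}(v)$ for some $v$. We have shown that $Z$ is bad with negligible probability. Run the independent chains $Z(t)$ in equilibrium up to the time $T$ of Lemma~\ref{lem:mix}. Their total jump rate is $O(n)$. So the probability of ever visiting a bad state is at most $(1+O(nT))\Pr{Z\text{ is bad}}$, which is still negligible.

Start the queues from $Q(0)=Z(0)$, and use the same service clocks in both processes. At each server let the two processes jump up together at the smaller of their two birth rates, and let the faster one jump alone at the remaining rate. Suppose that $Q\le Z$, that $Z$ is not bad, and that $Q_v=Z_v=k$. Then
\[
g_v(k,Q)\le g_v(k,Z)\le b_k(v),
\]
so $Q_v$ cannot jump up alone. Hence $Q(T)\le Z(T)$ except with negligible probability. Lemma~\ref{lem:mix} now gives (a). The proof of (b) is the same with the inequalities reversed.
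\end{proof}

Let $\chi(k,l)$ be $1$, $\frac12$ or $0$ according as $k<l$, $k=l$ or $k>l$. This is the probability that a queue of length $k$ is preferred to one of length $l$. We will use the identity
\begin{equation}\label{eq:chi}
\tau_k(u)+\tau_{k+1}(u)=2\Ex{\chi(k,Z_u)} .
\end{equation}

The network for Theorem~\ref{thm:tree} is a slowly branching tree of nearly saturated clusters. The spare capacity above any depth is small compared with the traffic shared with the next depth. Almost all of that traffic must therefore go away from the root. The strategy does this only if queues get shorter at every step.

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
\textbf{Construction --}
Let $\ell=\lceil1/\theta\rceil$ and $\eta=\lambda/16$, and note that $\eps\le\lambda/(1000\ell)$. Take a rooted tree of depth $H$. A vertex at depth $i<H$ has $\kappa_i=2$ children if $\ell$ divides $i$, and $\kappa_i=1$ child otherwise. Put $\kappa_H=0$. Let $d_i\le3$ be the degree at depth $i$, and let $n_i=2^{\lceil i/\ell\rceil}$ be the number of vertices there. Then
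\begin{equation}\label{eq:layers}
n_0+\dots+n_i\le2\ell\,n_{i+1}\qquad(i<H).
\end{equation}

Let $m$ be a large fourth power and let $r=20m$. Replace each tree vertex by an $m\times m$ grid, called a \emph{core}. A \emph{feeder} is a grid of side $m^{3/4}$. To attach a feeder to a core, we join unused boundary nodes of the two grids by a new path of length $11m$. The inner nodes of these paths are \emph{path nodes}. We add
\begin{itemize}
\item for each tree edge, $\lfloor\sqrt m/4\rfloor$ feeders attached to both of its cores;
\item for each core at depth $i$, $\lfloor\sigma_i\sqrt m\rfloor$ feeders attached to that core only.
\end{itemize}
The feeders of a core at depth $i$ then have $(t_i+o(1))m^2$ nodes in total, where $t_i=\sigma_i+d_i/4$. We choose $\sigma_i\in[1,1/\lambda]$ so that
\begin{equation}\label{eq:tune}
\rho_i:=\lambda\Big(\sigma_i+\frac{d_i}{16}+\frac1{(1+t_i)^2}\Big)=1-2\eps-2\eta\one{i>0}.
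\end{equation}
This is possible by continuity. The middle expression is below $3/4$ at $\sigma_i=1$ and above $1$ at $\sigma_i=1/\lambda$, while the right side lies in $[0.9,1]$.

Attach the paths belonging to each tree edge at consecutive boundary nodes of a core, in matching order at the two cores. The resulting network is planar and has maximum degree four. It has $n=\Theta(m^22^{H/\ell})$ nodes. Since $\beta<1/2$, we can choose $H=\Theta(\log n)$ so that $r=\Theta(n^\beta)$.

\textbf{Balls --}
Two distinct cores, or two distinct feeders, are at distance at least $22m>r$. Every node of a feeder is within $15m$ of every node of a core to which it is attached. Each core has only $O(m^{3/2})$ path nodes attached to it. Up to $o(m^2)$ nodes, the ball of a feeder node therefore consists of its one or two cores. Likewise, the ball of a core node consists of that core and its feeders. The ball of a path node contains a whole core.

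A ball of radius $sr$ is covered by the cores in a tree ball of radius $s+2$, together with their paths and feeders. Such a tree ball has $O(2^{s/\ell})=O(e^{\theta s})$ vertices. This proves (a).

Path origins contribute $o(m^{-2})$ to each entry of $W$ and $o(1)$ to each row sum. Summing over the other origins gives
\begin{equation}\label{eq:kernel}
\lambda m^2W_{uv}=
\begin{cases}
\rho_i+o(1),&u,v\text{ in the same core at depth }i,\\
\eta+o(1),&u,v\text{ in adjacent cores}.
\end{cases}
\end{equation}

\textbf{Spare Capacity --}
Define a splitting as follows. A pair in adjacent cores goes to the child core. A pair consisting of a core node and a feeder node goes to the feeder node. A pair with exactly one path node goes to its other member. All remaining pairs are split evenly.

There are $o(m^2)$ path nodes within distance $2r$ of any server. By \eqref{eq:W}, pairs containing a path node thus add $o(1)$ to every load, and path nodes themselves have load $o(1)$. By \eqref{eq:tune} and \eqref{eq:kernel}, a core node has load $\rho_i+2\eta\one{i>0}+o(1)=1-2\eps+o(1)$. A feeder node receives
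\[
2\lambda\,\frac{1+t_i/2}{(1+t_i)^2}+o(1)\le\frac{3\lambda}4+o(1)
\]
from the origins in each of its at most two cores, since $t_i\ge1$. It receives $o(1)$ from all other origins, so its load is at most $3/4+o(1)$. Lemma~\ref{lem:split} proves (b), and Theorem~\ref{thm:cap}(b) gives $L=O(\log n)$.

\textbf{Lower Bound --}
We define one chain on $\{0,\dots,H\}$ for each depth $i$, with birth rates $b_k(i)$ and tails $\tau_k(i)$. For $0\le k\le H$ put $s_k(i)=\tau_k(i)+\tau_{k+1}(i)$ and
\[
\Lambda_k(i)=\rho_is_k(i)+\eta\one{i>0}s_k(i-1)+\eta\kappa_is_k(i+1)\in[0,3].
\]
By Brouwer's fixed point theorem, the rates can be chosen so that $b_k(i)=\max(\Lambda_k(i)-\eps,0)$ for all $i$ and all $k<H$. Give these rates to every node of every core at depth $i$, and give rate zero to all other nodes. This profile does not depend on the placement. By Lemma~\ref{lem:place} and \eqref{eq:kernel}, a core node $v$ at depth $i$ has $\bar g_k(v)\ge\Lambda_k(i)-o(1)$. So Lemma~\ref{lem:comp}(b) gives $Q\ge Z$ w.h.p.

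Let $X_0,\dots,X_H$ be independent, where $X_i$ has the stationary law for depth $i$. It suffices to show that $\Pr{X_i=H}\ge\eps$ for some $i$. Indeed, w.h.p.\ one of the $m^2$ independent coordinates of $Z$ in a core at that depth then equals $H$, so $L\ge H$.

Suppose instead that $\Pr{X_i=H}<\eps$ for all $i$. Summing \eqref{eq:db} over $k$ gives $\Ex{b_{X_i}(i)}\le1$, and hence $\Ex{\Lambda_{X_i}(i)}\le1+4\eps$. Put $y_i=\Ex{\chi(X_i,X_{i+1})}$ for $0\le i<H$, and $y_{-1}=0$. By \eqref{eq:chi} and \eqref{eq:tune}, for $i<H$,
\[
\Ex{\Lambda_{X_i}(i)}=\rho_i+2\eta\one{i>0}(1-y_{i-1})+2\eta\kappa_iy_i=1-2\eps+2\eta(\kappa_iy_i-y_{i-1}).
\]
Therefore $n_{i+1}y_i-n_iy_{i-1}\le3\eps n_i/\eta$. Summing from the root and using \eqref{eq:layers} yields
\[
y_i\le6\ell\eps/\eta\le0.096,\qquad\text{so}\qquad\Pr{X_i\le X_{i+1}}\le2y_i<1/4 .
\]
Let $h_i$ be an integer median of $X_i$. If $h_i\le h_{i+1}$, independence would give
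\[
\Pr{X_i\le X_{i+1}}\ge\Pr{X_i\le h_i}\Pr{X_{i+1}\ge h_{i+1}}\ge1/4 .
\]
Hence $h_0>h_1>\dots>h_H\ge0$. It follows that $h_0=H$ and $\Pr{X_0=H}\ge1/2$. This contradiction proves (c).
\end{proof}

When the network grows slowly, the drift argument of Theorem~\ref{thm:cap} can be localized around any server. This excludes the staircase just constructed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Upper Bound --}
Let $\gamma=\eps/4$ and $H=\lceil\log n\rceil$. By \eqref{eq:W} and Brouwer's theorem, there is a profile $\tilde b$ of height $H$, with tails $\tilde\tau$, such that
\begin{equation}\label{eq:fix}
\tilde b_k(v)=\gamma+\lambda\sum_uW_{uv}\big(\tilde\tau_k(u)+\tilde\tau_{k+1}(u)\big)\qquad(k<H).
\end{equation}
It does not depend on the placement.

\begin{clm}\label{clm:tight}
There is a constant $k_0$ such that $\tilde\tau_{k_0}(v)\le\gamma/(8A)$ for every $v$.
\end{clm}

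To prove the claim, let $X$ and $X'$ be independent samples of this profile. Put
\[
\mu_v=1+\Ex{X_v},\qquad e_{uv}=\Ex{(1+X_v)\chi(X_v,X'_u)}.
\]
Multiply \eqref{eq:db} by $k+1$ and sum over $k<H$. By \eqref{eq:chi} and \eqref{eq:fix}, we obtain
\begin{equation}\label{eq:moment}
\mu_v-1\le\gamma\mu_v+2\lambda\sum_uW_{uv}e_{uv}.
\end{equation}
With $f$ from Lemma~\ref{lem:split}, we also have
\[
e_{uv}+e_{vu}=1+\Ex{\min(X_v,X'_u)}\le f_{uv}\mu_v+f_{vu}\mu_u .
\]

Fix a server $o$ and use the weights $\nu_v=(1+\gamma)^{-d(o,v)/(2r)}$. If $W_{uv}>0$, then $\nu_u$ and $\nu_v$ are within a factor $1+\gamma$ of each other. Hence
\begin{align*}
2\lambda\sum_{u,v}W_{uv}\nu_ve_{uv}
&\le\lambda\sum_{u,v}W_{uv}\max(\nu_u,\nu_v)(e_{uv}+e_{vu})\\
&\le(1+\gamma)\lambda\sum_{u,v}W_{uv}(f_{uv}\nu_v\mu_v+f_{vu}\nu_u\mu_u)
\le(1+\gamma)(1-\eps)\sum_v\nu_v\mu_v .
\end{align*}
Since $\gamma+(1+\gamma)(1-\eps)\le1-\eps/2$, summing \eqref{eq:moment} with these weights gives
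\[
\frac\eps2\sum_v\nu_v\mu_v\le\sum_v\nu_v\le\sum_{s\ge1}|B_{sr}(o)|(1+\gamma)^{-(s-1)/2}=O(N).
\]
The last step uses the growth hypothesis and $\frac12\log(1+\eps/4)>\eps/10$.

By \eqref{eq:W}, it follows that $\sum_uW_{uo}\mu_u\le D$ for a constant $D$ independent of $o$. Markov's inequality in \eqref{eq:fix} now gives $\tilde b_k(o)\le\gamma+2D/k\le1/2$ for $k\ge8D$. By \eqref{eq:db}, the tail $\tilde\tau_k(o)$ shrinks by at least half at each further step. This proves Claim~\ref{clm:tight}.

We next lower the birth rates from level $k_0$ on. Put $t_0=\gamma/(8A)$ and $t_{i+1}=(2At_i+\zeta)t_i$. Define a profile of height $H$ by
\[
b_k(v)=\tilde b_k(v)\quad(k<k_0),\qquad b_{k_0+i}(v)=2At_i+\zeta\quad(0\le i<H-k_0).
\]
For large $n$ the new rates are at most $\gamma$ and decrease with $i$. Thus $b\le\tilde b$, and so $\tau\le\tilde\tau$. By \eqref{eq:db} and induction, $\tau_{k_0+i}(v)\le t_i$.

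For $k<k_0$, Lemma~\ref{lem:place} and \eqref{eq:fix} give $\bar g_k(v)\le b_k(v)-\gamma+o(1)$. For $k=k_0+i$, \eqref{eq:rows} gives $\bar g_k(v)\le2At_i=b_k(v)-\zeta$. So the rate condition of Lemma~\ref{lem:comp}(a) holds.

As long as $2At_i\ge\zeta$, we have $4At_{i+1}\le(4At_i)^2$, starting from $4At_0\le1/2$. This phase lasts at most $\log_2\log n+O(1)$ steps. Each later step multiplies $t_i$ by at most $2\zeta=2n^{-c/9}$. Hence $\max_v\tau_H(v)$ is negligible, and $\max_v\tau_k(v)\le n^{-2}$ for some $k=\log_2\log n+O(1)$. Lemma~\ref{lem:comp}(a) and a union bound give $L<k$ w.h.p.

\textbf{Lower Bound --}
Let $\rho=\lambda/(4A)$, and now let $H$ be the largest integer with $\rho^{2^H}\ge\zeta$. Then $H=\log_2\log n-O(1)$. Take the profile with $b_k(v)=\rho^{2^k}$ for $k<H$. Its stationary probabilities are proportional to $\rho^{2^k-1}$, and these numbers sum to at most two. So $\tau_k(v)\ge\rho^{2^k}/(2\rho)$ for $k\le H$. By \eqref{eq:rows},
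\[
\bar g_k(v)\ge2\rho^{2^k}\ge b_k(v)+\zeta .
\]
Lemma~\ref{lem:comp}(b) applies. Each of the $n$ independent coordinates of $Z$ equals $H$ with probability at least $\zeta\ge n^{-1/9}$. Therefore $L\ge H$ w.h.p.
\end{proof}

We close this section by checking that the static model detects neither obstruction. This confirms the extension to other topologies asserted in \cite{JPS} for that model.

\begin{thm}\label{thm:static}
On any network satisfying Assumption~\ref{ass}, assign $n$ independent requests with uniform origins by the two choices strategy, with no departures. The maximum load is at most $\log_2\log n+O(1)$ w.h.p.
\end{thm}

\begin{proof}
Take $\lambda=1$, switch off service, and start from the empty state. At least $n$ requests arrive by time $2$ w.h.p., so it suffices to bound $Q(2)$. Put $t_0=1/(16A)$ and $t_{i+1}=2(2At_i+\zeta)t_i$. Choose a constant $k_0$ such that a Poisson variable of mean $4A$ is at least $k_0$ with probability at most $t_0$.

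Let $Z_v(t)$ be independent pure birth chains started at zero, with rates $b_k=2A$ for $k<k_0$ and $b_{k_0+i}=2At_i+\zeta$. A chain leaves level $k$ within two time units with probability at most $2b_k$. Hence $\Pr{Z_v(2)\ge k_0+i}\le t_i$. While $2At_i\ge\zeta$ we have $8At_{i+1}\le(8At_i)^2$, and afterwards $t_{i+1}\le4\zeta t_i$. So w.h.p.\ $\max_vZ_v(2)<k_1$ for some $k_1=\log_2\log n+O(1)$.

By \eqref{eq:rows} and \eqref{eq:mcd}, w.h.p.\ $g_v(k,Z(2))\le b_k$ for all $v$ and $k\le k_1$. The same inequalities then hold at all earlier times, because $Z$ only increases. The coupling in the proof of Lemma~\ref{lem:comp} therefore gives $Q(2)\le Z(2)$ w.h.p.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:end}
Under Assumption~\ref{ass}, the popularity profile and the cache size affect neither the limiting stability threshold nor the conclusions of Theorems~\ref{thm:tree} and~\ref{thm:main}. Topology affects both. The grid and our two constructions all have balls of size $\Theta(r^2)$ and the same static guarantee. At the same arrival rate, they give a doubly logarithmic longest queue, instability, and a logarithmic longest queue, respectively. A static bound is therefore not enough to certify a network. By Lemma~\ref{lem:split}, the spare capacity can be checked with one maximum flow computation, and it can then be compared with the growth rate.

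Several cases remain outside our results. The couplings use exponential service times. The arrival rate and the spare capacity are fixed as $n$ grows, and we do not treat balls or caches of subpolynomial size. Finally, for $\lambda\le1/2$ and small $\theta$, the spare capacity needed in the worst case at growth rate $\theta$ lies between $\lambda\theta/2000$ and $10\theta$. We have not determined the best constant.

\appendices
\section{Tail Bounds}
We use two standard inequalities; see \cite{McD}. If $X$ is a sum of independent variables in $[0,1]$ and $\Ex X\le\mu$, then for $0<\delta\le1$,
\begin{equation}\label{eq:bern}
\Pr{|X-\Ex X|\ge\delta\mu}\le2e^{-\delta^2\mu/3}.
\end{equation}
If $X$ is a function of independent variables, and changing the $i$-th variable changes $X$ by at most $c_i$, then
\begin{equation}\label{eq:mcd}
\Pr{|X-\Ex X|\ge t}\le2\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).
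\end{equation}

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}
We must show that $W(S)\le(1+o(1))|S|$, uniformly in $S$. Write $p(x)=|B(x)\cap S|/|B(x)|$, so that $W(S)=\sum_xp(x)^2$.

\textbf{Folding --}
Place a mirror half a step outside each side of the grid, and fold the infinite lattice onto the grid by reflections. Folding does not increase distances. So it maps the lattice ball $D(x)$ of radius $r$, which has $2r^2+2r+1$ points, onto $B(x)$. The \emph{multiplicity} of $v\in B(x)$ is its number of preimages in $D(x)$. It lies between $1$ and $4$, and it is symmetric in $x$ and $v$. Let $q(x)$ be the fraction of $D(x)$ that folds into $S$. By the symmetry, $\sum_xq(x)=|S|$. It remains to show that
\[
\Sigma:=\sum_x\big(p(x)^2-q(x)\big)\le o(|S|).
\]

If all multiplicities in $B(x)$ are at most $k$, then $q\ge p/(p+k(1-p))$ at $x$. For $k=4$ this gives $q\ge p^2$ whenever $p\le1/3$. For $k=2$ it gives $p\le2q/(1+q)$, and hence
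\begin{equation}\label{eq:gain}
q-p^2\ge\psi(q):=q\Big(\frac{1-q}{1+q}\Big)^2\ge0 .
\end{equation}

Let $x=(s,t)$, with coordinates measured from the nearest vertical and horizontal mirrors. Call $x$ a \emph{corner origin} if $s+t\le r$. A node $(u,v)$ has multiplicity at least three exactly when
\begin{equation}\label{eq:three}
s+u+|t-v|\le r\quad\text{and}\quad t+v+|s-u|\le r .
\end{equation}
Adding these inequalities gives $s+t\le r$. Thus \eqref{eq:gain} holds at all origins except the $O(r^2)$ corner origins, and so $\Sigma\le O(r^2)$. This suffices if $|S|>r^2\sqrt{m/r}$. If $|S|\le N/3$, then $p\le1/3$ everywhere and $\Sigma\le0$. Since $N=\Theta(r^2)$, it is now enough to prove that $\Sigma\le o(r^2)$ when $|S|\le r^2\sqrt{m/r}$.

\textbf{Loss at a Corner Origin --}

\begin{clm}\label{clm:corner}
Let $x$ be a corner origin and let $X=|B(x)\cap S|/r^2$. Then $X\le3/2+o(1)$ and $p(x)^2-q(x)\le X/30+o(1)$. If $X\le1/3$, then $p(x)^2-q(x)\le o(1)$.
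\end{clm}

Rescale so that $r=1$. The normalized lattice counts of the polygons below differ from their areas by $o(1)$, uniformly in $x$, and we omit these errors. Put $d=1-s-t$ and $e=|s-t|\le1-d$. Let $A_i$ be the area of the part of $B(x)$ with multiplicity at least $i$, so that $A_1+A_2+A_3+A_4=2$. Multiplicity four means $u+v\le d$. By \eqref{eq:three}, multiplicity at least three means $|u-v|\le d$ and $u+v\le1-e$. Therefore
\[
A_1=2-(1-s)^2-(1-t)^2+\tfrac{d^2}2=\tfrac32-d-\tfrac{e^2}2,\qquad A_4=\tfrac{d^2}2,\qquad A_3+A_4=d(1-e).
\]
Let $z=A_1-\frac12\in[0,1]$, so that $d\le1-z$ and $p=2X/(2z+1)$. With $Y=A_1-X$,
\[
2(1-q)\le\sum_i\min(A_i,Y)\le\min\Big\{4Y,\ 3Y+\tfrac{(1-z)^2}2,\ 2Y+1-z,\ Y+\tfrac32-z\Big\}.
\]
Equivalently, $q\ge q_0(X)$, where $q_0$ is the piecewise linear function with vertices
\[
(0,0),\quad\big(z,\tfrac z2\big),\quad\big(z+\tfrac{z^2}2,\tfrac{z+z^2}2\big),\quad\big(2z-\tfrac{z^2}2,\,2z-z^2\big),\quad\big(z+\tfrac12,1\big).
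\]
The function $p^2-q_0$ is convex in $X$ between consecutive vertices and vanishes at both ends. At the three inner vertices it equals $X$ times
\[
-\frac{(2z-1)^2}{2(2z+1)^2},\qquad\frac{3z-1-2z^3}{(2z+1)^2(2+z)},\qquad\frac{2(1-z)^2(5z-2)}{(2z+1)^2(4-z)},
\]
respectively. The first ratio is nonpositive. The second is at most $1/30$ because $64z^3+12z^2-81z+32>0$ on $[0,1]$. Indeed, this convex polynomial lies above its tangent $2.52z+0.032$ at $z=3/5$. The third is positive only for $z>2/5$. There its numerator is at most $0.32$ and its denominator is at least $9.72$, so it is also below $1/30$. By convexity, $p^2-q_0\le X/30$ throughout.

If $z\le1/3$, all three ratios are nonpositive. If $X\le1/3<z$, then $X$ lies on the first segment. In both cases $p^2\le q_0$. This proves Claim~\ref{clm:corner}.

\textbf{Gain Along a Diagonal --}
Return to lattice units. For each corner of the grid and each fixed value of $s-t$ with $|s-t|<r$, consider the diagonal of nodes with that value and $s+t\le m/2$. These $O(r)$ diagonals are disjoint and contain all corner origins. By \eqref{eq:gain}, it suffices to show that each contributes at most $o(r)$ to $\Sigma$.

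A diagonal contains at most $r/2+1$ corner origins. Let $X^*$ be the largest value of $X$ among them. If $X^*\le1/3$, Claim~\ref{clm:corner} and \eqref{eq:gain} finish the argument. Otherwise these origins contribute at most $rX^*/60+o(r)$.

Let $x_1$ be the first node of the diagonal that is not a corner origin, so it has $s+t\le r+2$. The ball around $(s,t)$ is given by $|(u+v)-(s+t)|\le r$ and $|(u-v)-(s-t)|\le r$. Hence $B(x_1)$ contains the ball of every earlier node of the diagonal, except possibly the corner node of the grid. It follows that $q(x_1)\ge X^*/2-o(1)$.

Each node of $S$ lies in the balls of at most $r+1$ nodes of the diagonal. So $q$ sums to $O(|S|/r)=o(m)$ along it. The diagonal has $\Omega(m)$ nodes, so $q=o(1)$ somewhere after $x_1$. One step along the diagonal replaces $2r+1$ points of $D(x)$, and thus changes $q$ by at most $1/r$. On its way down from $q(x_1)$ to $o(1)$, the value of $q$ therefore visits every intermediate interval $[i/r,(i+1)/r)$. By \eqref{eq:gain}, the nodes from $x_1$ onward contribute at most
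\[
-r\int_0^{X^*/2}\psi(q)\,dq+o(r).
\]

Finally, $\psi(q)\ge q/2$ on $[0,\frac16]$. Also $\psi\ge\frac1{18}$ on $[\frac16,\frac12]$, since $\psi$ is log-concave and the bound holds at both endpoints. Hence for $\frac16\le y\le\frac34$,
\[
\int_0^y\psi(q)\,dq\ge\frac1{144}+\frac{\min(y,\frac12)-\frac16}{18}\ge\frac y{30}.
\]
Taking $y=\min(X^*/2,3/4)$ shows that the gain is at least $rX^*/60-o(r)$. This cancels the loss and completes the proof. \qed

\end{document}
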